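# A short convergence proof for the perturbed Weiszfeld method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Valkonen and Kärkkäinen for the over-relaxed Weiszfeld method with incomplete data and a concave perturbation. It uses one identity satisfied by each step, and no descent estimate. Two examples rule out natural strengthenings of the theorem, and the accompanying level set theorem is also given a short proof.

**Keywords:** Weiszfeld algorithm, diff-convex, spatial median, incomplete data

**Mathematics subject classification:** 90C26, 90B85

## 1 Introduction

This note concerns the problem of the perturbed spatial median,

$$\min_{p\in\mathbb R^m}\Big(\sum_{i=1}^n \|W_i(p-a_i)\|-\nu(p)\Big), \tag{1}$$

where the $a_i$ are data points, the diagonal matrices $W_i$ record weights and missing fields, and $\nu$ is convex. The multisource Weber problem and other clustering problems can be written in this form [10].

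For complete data and $\nu=0$, the classical method of solution is that of Weiszfeld [12], analysed by Kuhn [2]; see [1] for a survey. An over-relaxed (SOR) version for incomplete data is studied in [8]. Valkonen and Kärkkäinen [10] extend it to (1); see also [9]. Their main convergence result [10, Theorem 2] says that if the iterates and the chosen subgradients of $\nu$ converge, then the limit is critical, provided the data satisfy a non-overlap condition.

The difficulty is that several of the distances in (1) may vanish at the limit, so that the weights in the iteration blow up. The proof in [10] combines a descent estimate, a continuity argument on a subspace, and an analysis of pseudoinverses showing that the iterates are deflected from non-optimal vertices. These steps occupy Theorem 1 and Lemmas 1–4, 6 and 7 there.

We use none of them. Instead, we write the chosen subgradient of $\nu$ as $\sum_i W_i\xi_i$, with multipliers $\xi_i$ read off from the step. Non-overlap makes the multipliers converge, and $\|\xi_k\|\le1$ at every step that does not increase the $k$th distance. A distance that tends to zero has infinitely many such steps, which gives the optimality condition in the limit.

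The closest earlier idea is Kuhn's observation that, near a vertex, the ratio of successive distances tends to the quantity that decides whether the vertex is optimal [2]; see also [4, Section 3]. It underlies the deflection lemma of [10] as well. Multipliers of this kind are standard for sums of norms [5, 3], and dual feasibility of the limit is obtained in a similar spirit for affine scaling in linear programming [11]. What we add is a way of using the multipliers that handles incomplete data, over-relaxation and the perturbation together, without estimating the iteration map.

Section 2 recalls the method and proves the theorem. Section 3 contains the two examples, and Section 4 concludes. The level set theorem is proved in Appendix A. The proof in Section 2 depends on nothing that follows it.

## 2 The perturbed spatial median

We keep the setting of [10]. Let $a_1,\dots,a_n\in\mathbb R^m$, and let $W_1,\dots,W_n$ be diagonal positive-semidefinite matrices whose ranges satisfy $\sum_i\mathcal R(W_i)=\mathbb R^m$. Let $\nu:\mathbb R^m\to\mathbb R$ be convex. With $\|\cdot\|$ the Euclidean norm and $B$ its closed unit ball, put

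$$d_i(p)\triangleq\|W_i(p-a_i)\|,\qquad f\triangleq\sum_{i=1}^n d_i,\qquad f_\nu\triangleq f-\nu .$$

Further, let $\pi(p)\triangleq\{i\mid d_i(p)=0\}$, and

$$g_\pi(p)\triangleq\sum_{i\notin\pi(p)}\frac{W_i^2(p-a_i)}{d_i(p)},\qquad S_\pi(p)\triangleq\sum_{i\notin\pi(p)}\frac{W_i^2}{d_i(p)} .$$

We write $S_\pi^\dagger(p)$ for the pseudoinverse of $S_\pi(p)$, and $\rho_{\pi(p)}$ for the orthogonal projection onto $\sum_{k\in\pi(p)}\mathcal R(W_k)$. All these matrices are diagonal.

### 2.1 Optimality conditions and the method

The only facts needed from convex analysis are the sum and chain rules for finite convex functions [6, Theorems 23.8 and 23.9]. They give

$$\partial\Big(\sum_{k\in\pi(p)}d_k\Big)(p)=\sum_{k\in\pi(p)}W_kB,\qquad \partial f(p)=g_\pi(p)+\sum_{k\in\pi(p)}W_kB. \tag{2}$$

**Definition 1.** Fix a set-valued mapping $\mathcal D\nu$ with $\emptyset\ne\mathcal D\nu(p)\subset\partial\nu(p)$ for all $p$, which is outer-semicontinuous, that is, has closed graph. A point $p$ is *$\mathcal D$-critical* if $\partial f(p)\cap\mathcal D\nu(p)\neq\emptyset$. The set of these points is $P_{\mathcal D}$.

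The method of [10], run without a stopping criterion, is the following. It uses the function

$$h(z,v;p)\triangleq(g_\pi(p)-v)^Tz+\sum_{k\in\pi(p)}\|W_kz\| .$$

**Algorithm 1** (Perturbed SOR-Weiszfeld method). Given $p_0\in\mathbb R^m$, repeat for $r=0,1,2,\dots$

1. Pick $v_r\in\mathcal D\nu(p_r)$.
2. Pick a unit vector $\tilde z_r\in\mathcal R(\rho_{\pi(p_r)})$ with $h(\tilde z_r,v_r;p_r)<0$. If there is none, put $\tilde z_r=0$.
3. With step sizes $\omega_r\in[1,2)$ and $\alpha_r>0$, put $p_{r+1}\triangleq p_r+\omega_rz_r$, where

$$z_r\triangleq(I-\rho_{\pi(p_r)})S_\pi^\dagger(p_r)\big(v_r-g_\pi(p_r)\big)+\alpha_r\tilde z_r. \tag{3}$$

In [10], $\alpha_r$ is also required to be small enough to give descent. We do not need this restriction. The standing assumption of [10] is as follows.

**Assumption 1.** The sequence $\{p_r\}$ is bounded, $\inf f_\nu>-\infty$, and $\omega_r\in[1,\overline\omega]$ for some $\overline\omega<2$. Moreover, $\tilde z_r=0$ for all large $r$.

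### 2.2 Convergence

Denote by $y_r\triangleq p_r+z_r$ the result of the step without over-relaxation. We first rewrite the definition of the step.

**Lemma 1.** *If $\tilde z_r=0$, there are vectors $\xi_{i,r}\in\mathcal R(W_i)$ such that*

$$v_r=\sum_{i=1}^nW_i\xi_{i,r}, \tag{4}$$

*where*

$$\xi_{i,r}=\frac{W_i(y_r-a_i)}{d_i(p_r)}\ \text{ if } d_i(p_r)>0,\qquad \|\xi_{i,r}\|\le1\ \text{ if } d_i(p_r)=0. \tag{5}$$

*Proof.* We drop the index $r$ and the argument $p_r$. Since $\tilde z=0$ and $h$ is positively homogeneous in $z$, we have $h(\rho_\pi x,v;p)\ge0$ for all $x\in\mathbb R^m$. As $W_k\rho_\pi=W_k$ for $k\in\pi$, this reads

$$\big(\rho_\pi(v-g_\pi)\big)^Tx\le\sum_{k\in\pi}\|W_kx\|=\sum_{k\in\pi}\big(d_k(p+x)-d_k(p)\big).$$

By (2), therefore, $\rho_\pi(v-g_\pi)=\sum_{k\in\pi}W_k\xi_k$ for some $\xi_k\in B$. Replacing $\xi_k$ by its orthogonal projection onto $\mathcal R(W_k)$, we may take $\xi_k\in\mathcal R(W_k)$.

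Because $\sum_i\mathcal R(W_i)=\mathbb R^m$, the diagonal entries of $S_\pi$ are positive wherever those of $\rho_\pi$ are zero. Hence (3) gives $S_\pi z=(I-\rho_\pi)(v-g_\pi)$, and so

$$v=g_\pi+S_\pi z+\rho_\pi(v-g_\pi)=\sum_{i\notin\pi}\frac{W_i^2(y-a_i)}{d_i(p)}+\sum_{k\in\pi}W_k\xi_k. \qquad\square$$

We can now prove [10, Theorem 2]. As there, a sequence *diverges* if it does not converge.

**Theorem 1.** *Let Assumption 1 hold, and suppose that $\mathcal R(W_k)\cap\mathcal R(W_i)=\{0\}$ for every $p\in\mathbb R^m$ and all distinct $k,i\in\pi(p)$. Then the sequence $\{(p_r,v_r)\}$ either diverges or has a cluster point $(q,u)$ with $q\in P_{\mathcal D}$.*

*Proof.* Suppose $(p_r,v_r)\to(q,u)$. Then $u\in\mathcal D\nu(q)$ by outer-semicontinuity, and we must show that $u\in\partial f(q)$. We consider only $r$ so large that Lemma 1 applies.

Since $\omega_r\ge1$, the point $y_r$ lies on the segment $[p_r,p_{r+1}]$, so $y_r\to q$. For $i\notin\pi(q)$, (5) then gives $\xi_{i,r}\to W_i(q-a_i)/d_i(q)$. Thus, by (4),

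$$\sum_{k\in\pi(q)}W_k\xi_{k,r}\to u-g_\pi(q).$$

By hypothesis, the terms of this sum are supported on fixed disjoint sets of coordinates, so each of them converges. As $W_k$ is invertible on its range, each $\xi_{k,r}$ has a limit $\xi_k$, and

$$u=g_\pi(q)+\sum_{k\in\pi(q)}W_k\xi_k. \tag{6}$$

Fix $k\in\pi(q)$. The non-negative numbers $d_k(p_r)$ tend to zero, so $d_k(p_{r+1})\le d_k(p_r)$ for infinitely many $r$. For these $r$, convexity of $d_k$ on $[p_r,p_{r+1}]$ gives $d_k(y_r)\le d_k(p_r)$, whence $\|\xi_{k,r}\|\le1$ in both cases of (5). Therefore $\|\xi_k\|\le1$. Now (6) and (2) show that $u\in\partial f(q)$. $\square$

**Remark 1.** Of Assumption 1, the proof uses only that $\omega_r\ge1$ and $\tilde z_r=0$ for large $r$. It needs no upper bound on $\omega_r$ and no lower bound on $f_\nu$. Non-overlap is needed only at the limit $q$.

## 3 Examples

We write $p^{(j)}$ for the $j$th coordinate of $p$. In both examples $\pi(p_r)=\emptyset$, and hence $\tilde z_r=0$, for all $r$.

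The first example shows that the alternative of divergence in Theorem 1 cannot be dropped, nor replaced by divergence of $\{p_r\}$ alone.

**Example 1.** Let $m=3$, $\omega_r=3/2$, and

$$f(p)=\sum_{j=1}^3\big(|p^{(j)}|+2|p^{(j)}-1|+2|p^{(j)}+1|\big),\qquad \nu(p)=\max\{v_+^Tp,\,v_-^Tp\},$$

where $v_+=\frac1{30}(50,11,2)$ and $v_-=\frac1{30}(11,50,-2)$. The non-overlap condition holds, and $f_\nu\ge0$ because $f(p)\ge5\sum_j|p^{(j)}|$. We have $\partial f(0)=[-1,1]^3$, whereas $u^{(1)}+u^{(2)}>2$ for all $u\in\partial\nu(0)$. Thus $0\notin P_{\mathcal D}$.

If $0<p^{(1)},p^{(2)}\le|p^{(3)}|/10$, then $\partial\nu(p)=\{v_\pm\}$, the sign being that of $p^{(3)}$. By (3), a step with subgradient $v$ multiplies a small coordinate $t=p^{(j)}\neq0$ by $(3v^{(j)}\operatorname{sgn}t-1)/2+O(|t|)$.

Suppose $0<p^{(1)},p^{(2)}\le p^{(3)}/100$, with $p^{(3)}$ sufficiently small. The next two steps then use $v_+$ and $v_-$, and their factors are, up to $O(p^{(3)})$,

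$$\big(2,\tfrac1{20},-\tfrac25\big)\quad\text{and}\quad\big(\tfrac1{20},2,-\tfrac25\big).$$

The products of these are $(\frac1{10},\frac1{10},\frac4{25})$. After two steps the same inequalities therefore hold, with $p^{(3)}$ at least halved. From such a starting point, Assumption 1 holds and $p_r\to0\notin P_{\mathcal D}$, while $v_r$ alternates.

It is stated in [10, Remark 6] that non-overlap can be weakened when each $W_k$ is a multiple of a coordinate projection, by allowing the ranges to be either nested or independent. The second example shows that this extension fails for the step sizes permitted by Assumption 1. (For convergence of a related multifacility method to non-optimal points, see [7].)

**Example 2.** Let $m=9$, $\nu=0$, $e=(1,\dots,1)$, and

$$f(p)=\sum_{j=1}^9|p^{(j)}|+8\|p\|+12\|p-e\| .$$

Any two of the ranges are nested or intersect trivially. Since $f(te)=36-3t$ for $t\in[0,1]$, we have $0\notin P_{\mathcal D}$.

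For $\delta\in(0,1/7]$, let $U_\delta$ be the set of points whose coordinates, listed in decreasing order as $x_1,\dots,x_9$, satisfy

$$x_1\le\delta,\qquad 0<x_{\ell+1}\le2^{-\ell}\delta x_\ell\quad(\ell=1,\dots,8).$$

By (3), a step from $p\in U_\delta$ replaces $x_\ell$ by $x'_\ell=\mu_\ell x_\ell$, where

$$\mu_\ell=1+\omega(\theta_\ell-1),\qquad\theta_\ell=\frac{c}{1+8x_\ell/\|p\|+cx_\ell},\qquad c=\frac{12}{\|p-e\|}.$$

As $\delta\searrow0$, uniformly on $U_\delta$, we have $\theta_1\to4/9$ and $\theta_\ell\to4$ for $\ell\ge2$. The step size $\omega^*\triangleq1/(1-\theta_1)$, at which $\mu_1=0$, thus tends to $9/5$, and the other factors at $\omega^*$ tend to $32/5$. Fix $\delta$ so that, throughout $U_\delta$, we have $\omega^*\in(1.7,1.9)$ and these factors lie in $(6,7)$.

Given $p\in U_\delta$, choose $\omega\in(1.7,\omega^*)$ so close to $\omega^*$ that $\mu_\ell\in(6,7)$ for $\ell\ge2$, and $0<x_1'\le2^{-8}\delta x_9'$. Then also

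$$x_2'\le x_1/2,\qquad x'_{\ell+1}\le2^{-(\ell-1)}\delta x'_\ell\quad(\ell=2,\dots,8).$$

So the new point lies in $U_\delta$, with its coordinates in the order $x_2',\dots,x_9',x_1'$, and the largest coordinate has been at least halved. Repeating this choice, we obtain a sequence that satisfies Assumption 1 with $\overline\omega=1.9$, and for which $(p_r,v_r)\to(0,0)$ although $0\notin P_{\mathcal D}$.

## 4 Final remarks

The proof of Theorem 1 shows what the non-overlap condition is for. Each multiplier belonging to a vanishing distance lies in $B$ infinitely often, but different multipliers may do so at different steps. Non-overlap makes them converge, so that all the bounds hold together in the limit.

Theorem 1 can be used wherever [10, Theorem 2] is, in particular in the clustering applications there. The lemmas of [10] also give some information on cluster points of divergent sequences [10, Remark 1]. That is not part of the theorem, and we have not reproved it.

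## References

[1] A. Beck and S. Sabach, *Weiszfeld's method: Old and new results*, Journal of Optimization Theory and Applications, 164 (2015), pp. 1–40.

[2] H. W. Kuhn, *A note on Fermat's problem*, Mathematical Programming, 4 (1973), pp. 98–107.

[3] Y. Li, *A Newton acceleration of the Weiszfeld algorithm for minimizing the sum of Euclidean distances*, Computational Optimization and Applications, 10 (1998), pp. 219–242.

[4] B. S. Mordukhovich and N. M. Nam, *The Fermat-Torricelli problem and Weiszfeld's algorithm in the light of convex analysis*, arXiv:1302.5244.

[5] M. L. Overton, *A quadratically convergent method for minimizing a sum of Euclidean norms*, Mathematical Programming, 27 (1983), pp. 34–63.

[6] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[7] J. B. Rosen and G. L. Xue, *On the convergence of Miehle's algorithm for the Euclidean multifacility location problem*, Operations Research, 40 (1992), pp. 188–191.

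[8] T. Valkonen, *Convergence of a SOR-Weiszfeld type algorithm for incomplete data sets*, Numerical Functional Analysis and Optimization, 27 (2006), pp. 931–952. Errata in 29 (2008), pp. 1201–1203.

[9] T. Valkonen, *Diff-convex combinations of Euclidean distances: A search for optima*, Ph.D. thesis, Jyväskylä Studies in Computing 99, University of Jyväskylä, 2008.

[10] T. Valkonen and T. Kärkkäinen, *Clustering and the perturbed spatial median*. Numbering refers to the version dated December 27, 2014.

[11] R. J. Vanderbei, M. S. Meketon, and B. A. Freedman, *A modification of Karmarkar's linear programming algorithm*, Algorithmica, 1 (1986), pp. 395–407.

[12] E. Weiszfeld, *Sur le point pour lequel la somme des distances de n points donnés est minimum*, Tôhoku Mathematical Journal, 43 (1937), pp. 355–386.

## A Boundedness of level sets

The boundedness requirements of Assumption 1 are checked in [10] by means of a general level set result, [10, Theorem 7]. We prove it directly from Fenchel's inequality.

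We use two standard facts about a closed proper convex function $\varphi$ and its conjugate $\varphi^*$. First, $\operatorname{ri}\operatorname{dom}\varphi^*\subset\mathcal R(\partial\varphi)\subset\operatorname{dom}\varphi^*$, where $\mathcal R(\partial\varphi)\triangleq\bigcup_p\partial\varphi(p)$ [6, Theorem 23.4 and Corollary 23.5.1]. Second, $\varphi$ is finite everywhere if $\operatorname{dom}\varphi^*$ is bounded [6, Corollary 13.3.3]. Together they show that $\varphi$ is finite whenever $\mathcal R(\partial\varphi)$ is bounded.

**Theorem 2.** *Let $f$ and $\nu$ be any closed proper convex functions on $\mathbb R^m$ such that $\mathcal R(\partial f)$ is bounded, and let $f_\nu=f-\nu$.*

*i) If $\operatorname{cl}\mathcal R(\partial\nu)\subset\operatorname{int}\mathcal R(\partial f)$, then all the level sets $\{p\mid f_\nu(p)\le c\}$, $c\in\mathbb R$, are bounded.*

*ii) If all these sets are bounded, then $\mathcal R(\partial\nu)\subset\operatorname{int}\mathcal R(\partial f)$.*

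*Proof.* i) The set $C\triangleq\operatorname{cl}\mathcal R(\partial\nu)$ is compact, so $\nu$, like $f$, is finite. Choose $\epsilon>0$ with $C+\epsilon B\subset\operatorname{int}\mathcal R(\partial f)$. The convex function $f^*$ is continuous on the interior of its domain, so it has an upper bound $M$ on the compact set $C+\epsilon B$. For $p\ne0$ and $v\in\partial\nu(p)$, we have

$$f(p)\ge\big(v+\epsilon p/\|p\|\big)^Tp-M,\qquad\nu(p)\le\nu(0)+v^Tp .$$

Subtracting gives $f_\nu(p)\ge\epsilon\|p\|-M-\nu(0)$, which proves the claim.

ii) Let $v\in\partial\nu(q)$, and put $\varphi(p)\triangleq f(p)-v^Tp$. Then $\varphi\ge f_\nu+\nu(q)-v^Tq$, so the finite convex function $\varphi$ has bounded level sets. Choose $R>0$ such that $\varphi(p)>\varphi(0)+1$ when $\|p\|=R$. If $\|w\|\le1/R$, the function $p\mapsto\varphi(p)-w^Tp$ is larger on this sphere than at the origin. It therefore attains its minimum over $RB$ at an interior point $p$, where $v+w\in\partial f(p)$. Hence $v\in\operatorname{int}\mathcal R(\partial f)$. $\square$
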